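# Minimax Estimation of Prediction Error near the Interpolation Threshold in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luan, Lee and Zhu used predictive model degrees of freedom to correct leave-one-out cross validation near the interpolation threshold, where the number $p$ of fitted variables is close to the sample size $n$. We determine how much any such correction can gain. We consider least squares on a fixed subset of $d$ isotropic Gaussian features, with a linear mean and Gaussian noise. The target is the out-of-sample error given the design. Let $k=|n-p|$, and suppose that $k\to\infty$, $k/n\to0$ and $d/n\to\infty$. We find the exact local minimax relative mean squared error, which is an explicit constant divided by $k$, when the omitted signal is fixed and nonzero and the signal-to-noise ratio is $O(n^2/k^2)$. In this range the corrected estimator has the same limit law as cross validation, and neither attains the bound. Over signal-to-noise ratios at most $b$, for any fixed $b>1+\sqrt2$, the minimax risk is $(1+o(1))/(2k)$ and a closed-form estimator attains it. The worst-case risks of the two existing estimators are asymptotically at least 6 times as large for $p<n$ and at least 20 times as large for $p>n$. For unrestricted signals and $p<n$, the minimax risk is $(4+o(1))/k$, and the $C_p$-type estimator of Luan, Lee and Zhu attains it. If instead $k\ge2$ stays fixed, no estimator is uniformly consistent in ratio.

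## 1 Introduction

The prediction error of least squares peaks when the number of variables $p$ reaches the sample size $n$ (Hastie et al., 2022). Estimates of that error are also least reliable there. Leave-one-out cross validation (LOOCV) divides each residual by one minus a leverage, and near the peak almost all leverages are close to one.

Luan, Lee and Zhu (2021) addressed this difficulty with the *predictive model degrees of freedom* $\mathrm{df}_R$. Assuming that the feature covariance and the error variance are known, they compute the variance part of the error exactly and estimate only the excess bias. Their estimator $\widehat{\mathrm{ErrR}}_+$ truncates the estimated excess bias at zero. In their simulations it has much smaller mean squared error than LOOCV around $p=n$. This raises the question of how far the improvement can go.

Earlier work mostly analyzes particular estimators. Breiman and Freedman (1983) and Leeb (2008) studied $S_p$ and generalized cross validation under Gaussian designs. Rosset and Tibshirani (2020) developed Random-X covariance penalties. Patil et al. (2021) and Bellec (2023) proved consistency results in high dimensions, and Bates et al. (2024) examined which error cross validation tracks. Two recent preprints (arXiv:2612.41595, arXiv:2612.22189) study the variance of cross validation in high dimensions. Cai and Guo (2018) gave minimax rates for estimating a realized loss in sparse regression. We know of no efficiency bound for estimating the prediction error given the design near the threshold.

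In this work, we obtain such a bound for a fixed subset of isotropic Gaussian features in a linear model with Gaussian noise. Let $k=|n-p|$, and let $\theta\in(0,1)$ be the share of the unexplained variance that is due to omitted variables. Table 1 gives the constants for a bounded signal. Theorem 3.1 covers every signal-to-noise ratio of order at most $(n/k)^2$. The inefficiency of the existing estimators disappears as that ratio becomes large relative to $(n/k)^2$.

*Table 1: Limiting variance of $\sqrt k$ times the relative error, for a bounded signal, $k\to\infty$ and $k/n\to0$. The last row is a local minimax risk and assumes $d/n\to\infty$.*

| Estimator | $p<n$ | $p>n$ |
|---|---|---|
| LOOCV and $\widehat{\mathrm{ErrR}}_+$ | $2+2\theta^2$ | $10-6\theta^2$ |
| $T_\ast$ of Section 4.2 | $1/2$ | $1/2$ |
| Best possible near $\theta$ | $2\theta^2(1-\theta^2)$ | $2\theta^2(1-\theta^2)$ |

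Several ingredients are borrowed. Our estimators are weighted sums of squared responses in the singular basis of the design, a device used for variance estimation by Dicker (2014), Dicker and Erdogdu (2016) and Janson et al. (2017). Dicker and Erdogdu also use rotation invariance to pass between fixed and random coefficients. Our lower bound adds a posterior variance to an information term, as in the theory of Zhang (2005) for estimating sums of random variables. We bound the information term by the van Trees argument (Gill and Levit, 1995).

Section 2 fixes the setting and recalls the existing estimators. Section 3 gives the efficiency bound and estimators that attain it. Section 4 compares the existing estimators with the bound and solves two global minimax problems. The longer proofs are in the appendix.

## 2 Random-X Prediction Error in Subset Regression

We work under the following assumptions.

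- **A1.** $X\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,1)$ entries, and $y=X\beta+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ independent of $X$. The variance $\sigma^2>0$ is fixed and known.
- **A2.** $\mathcal S$ is a nonrandom set of $p$ variables, and $\hat\beta=X_{\mathcal S}^+y$ is the ordinary or minimum-norm least squares solution.
- **A3.** As $n\to\infty$, $k=|n-p|\to\infty$ and $k/n\to0$. The sign of $p-n$ does not change with $n$.

Set $\iota=1$ if $p>n$ and $\iota=0$ if $p<n$, and let $N=\min(n,p)$. Define
$$\alpha^2=\|\beta_{\mathcal S}\|^2,\quad \tau^2=\|\beta_{\mathcal S^c}\|^2,\quad s^2=\sigma^2+\tau^2,\quad \theta=\frac{\tau^2}{s^2},\quad a_n=\frac{k^2\alpha^2}{np\,s^2}.$$
Let $B=(X_{\mathcal S}X_{\mathcal S}^\top)^+$ and $V=\mathrm{tr}\,B$, so that $\mathrm{df}_R=N/2+nV/2$.

Our target, like that of Luan et al. (2021), is $\mathrm{ErrR}_X$. This is the squared error at an independent test point, averaged over that point and over $\varepsilon$. We abbreviate it as $R$. Write $r=X_{\mathcal S^c}\beta_{\mathcal S^c}$, and let $P^\perp$ project onto the null space of $X_{\mathcal S}$. Then
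$$R=\sigma^2(1+V)+\tau^2+r^\top Br+\|P^\perp\beta_{\mathcal S}\|^2. \tag{2.1}$$
Since $\mathrm EV=N/(k-1)$, its mean is
$$\bar R=s^2\Big(1+\frac N{k-1}\Big)+\iota\,\frac{k\alpha^2}{p}=\frac nk\,s^2\,(1+\iota a_n+o(1)). \tag{2.2}$$
An *estimator* $T$ is any measurable function of $y$ and all $d$ columns of $X$. We evaluate it by
$$\mathcal L(T,\beta)=k\,\mathrm E(T-R)^2/\bar R^2 .$$

Let $\Delta=I_n-X_{\mathcal S}X_{\mathcal S}^+$ if $p<n$, and $\Delta=B$ if $p>n$. The estimators in Section 5 of Luan et al. (2021) can be written as
$$\begin{aligned}
\widehat{\mathrm{ErrR}}_{\rm loocv}&=\frac1n\sum_{i=1}^n\frac{(\Delta y)_i^2}{\Delta_{ii}^2},\\
\widehat{\mathrm{ErrR}}&=\widehat{\mathrm{ErrR}}_{\rm loocv}+\sigma^2\Big(1+V-\frac1n\sum_{i=1}^n\frac{(\Delta^2)_{ii}}{\Delta_{ii}^2}\Big),\\
\widehat{\mathrm{ErrR}}_+&=\max\Big\{\widehat{\mathrm{ErrR}},\ \mathrm{ErrT}+\frac2n\sigma^2\mathrm{df}_R\Big\},
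\end{aligned}\tag{2.3}$$
where $\mathrm{ErrT}$ is the training error. For $p<n$, their $C_p$-type estimator is $\widetilde{\mathrm{ErrR}}=(1+V)\,y^\top\Delta y/k$.

**Remark 2.1 (General covariance).** For $p<n$, any known positive definite covariance reduces to A1. Regress the omitted features on the included ones and whiten both blocks. This changes neither $R$ nor the estimators above. For $p>n$, isotropy is a real restriction.

## 3 The Efficiency Bound

### 3.1 Local Minimax Risk

The small eigenvalues of $X_{\mathcal S}X_{\mathcal S}^\top$, multiplied by $n/k^2$, are described by the measure
$$\nu(dx)=\frac{\sqrt{4x-1}}{2\pi x}\,dx,\quad x\ge\tfrac14,\qquad \int\frac{\nu(dx)}{x+z}=\frac2{1+\sqrt{1+4z}}\quad(z\ge0). \tag{3.1}$$
Under $x\mapsto1/x$, the measure $x^{-1}\nu(dx)$ becomes the Marchenko–Pastur law of ratio one. Hence $\int x^{-j}d\nu=1,1,2,5$ for $j=1,2,3,4$.

Put $I_j(a)=\int x^{-j}(1+ax)^{-2}\nu(dx)$ and $\omega=\sqrt{a/(a+4)}$. Partial fractions in (3.1) give
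$$I_0=\frac{(1-\omega)^2}{4\omega},\qquad I_1=\frac{(1-\omega)^2}{1+\omega},\qquad I_2=\frac{(1-\omega)^2(1+4\omega)}{(1+\omega)^2},$$
with $I_0(0)=\infty$. Define
$$e(\theta,a)=\frac2{(1+\iota a)^2}\left[\theta^2-\theta^4I_2(a)+\iota a^2+\frac{(1-\theta^2I_1(a))^2}{1-\iota+I_0(a)}\right]. \tag{3.2}$$
In particular, $e(\theta,0)=2\theta^2(1-\theta^2)$ on both sides of the threshold.

**Theorem 3.1.** *Assume A1–A3 and $d/n\to\infty$. Fix $\tau_0^2>0$ and let $\theta_0=\tau_0^2/(\sigma^2+\tau_0^2)$. Let $\alpha_n\ge0$ satisfy $k^2\alpha_n^2/\{n^2(\sigma^2+\tau_0^2)\}\to a\in[0,\infty)$. For $0<\epsilon<1$, define*
$$\Theta_n(\epsilon)=\{\beta:\ |\alpha^2-\alpha_n^2|\le\epsilon\alpha_n^2,\ \ |\tau^2-\tau_0^2|\le\epsilon\tau_0^2\}$$
*and $\mathcal M_n(\epsilon)=\inf_T\sup_{\beta\in\Theta_n(\epsilon)}\mathcal L(T,\beta)$. Then*
$$\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\mathcal M_n(\epsilon)=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\mathcal M_n(\epsilon)=e(\theta_0,a).$$

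The proof is in Appendices A.3 and A.4.

**Remark 3.1 (Sources of error).** The first two terms in the bracket of (3.2) arise because $r^\top Br$ depends mainly on about $k$ coordinates of $r$, each observed once with noise. The third term comes from $P^\perp\beta_{\mathcal S}$, which does not enter $y$. The last term is the cost of learning $s^2$. Exact knowledge of $\mathrm{df}_R$ and $\sigma^2$ removes none of these.

### 3.2 Estimators That Attain the Bound

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $X_{\mathcal S}X_{\mathcal S}^\top$, and let $w_j$ be the coordinates of $y$ in a corresponding orthonormal eigenbasis. Put $z_j=\lambda_j/p$ and $x_j=n\lambda_j/k^2$. Given the eigenvalues, $w_j^2$ has mean $s^2+\alpha^2z_j$. For $h\ge0$, let $\gamma_j=(1+hx_j)^{-2}$ and
$$\hat\alpha^2=\frac{\sum_{j\le n}(z_j-\bar z)w_j^2}{\sum_{j\le n}(z_j-\bar z)^2},\qquad \hat s^2=\frac{\sum_{j\le n}\gamma_j(w_j^2-\hat\alpha^2z_j)}{\sum_{j\le n}\gamma_j},$$
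where $\bar z$ is the average of the $z_j$. For $c\in[0,1]$, define
$$T_{c,h}=\hat s^2(1+V)+\iota\frac kp\hat\alpha^2+c\sum_{j\le N}\frac{\gamma_j}{\lambda_j}\big(w_j^2-\hat s^2-\hat\alpha^2z_j\big). \tag{3.3}$$
To control expectations, we set $T_{c,h}=0$ outside an observable event $\mathcal E$ of probability $1-O(k^{-2})$, specified in Appendix A.2.

The first two terms estimate the mean of $R$ given the eigenvalues. The third predicts the deviation of $R$ from that mean. The bound of Theorem 3.1 is attained with $c=\theta_0^2$ and $h=a$. When $a=0$, we let $h$ decrease to zero.

### 3.3 Moderate Dimension and Fixed Distance to the Threshold

The order $1/k$ does not require $d/n\to\infty$. When $k$ stays fixed, even consistency is out of reach.

**Proposition 3.1.** *Assume A1, A2 and $\liminf(d-p)/n>1$. Fix $b>0$ and let $\mathcal B=\{\beta:\|\beta\|^2\le b\sigma^2\}$.*

*(i) Under A3, $\liminf_n\inf_T\sup_{\beta\in\mathcal B}\mathcal L(T,\beta)>0$.*

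*(ii) If instead $k\ge2$ is fixed, then*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\ \sup_T\inf_{\beta\in\mathcal B}\mathrm P(|T/R-1|\le\delta)=0 .$$

**Remark 3.2 (The realized error).** These bounds concern $\mathrm{ErrR}_X$. They do not extend to $\mathrm{ErrR}_{X,y}=s^2+\|\hat\beta-\beta_{\mathcal S}\|^2$. For bounded $\beta$, the ratio of $\|\hat\beta\|^2$ to that quantity tends to one whenever $\|\hat\beta\|$ diverges.

## 4 Prediction Error Estimation near the Threshold

### 4.1 Cross Validation and Its Corrections

Define
$$e_{\rm cv}(\theta,a)=\begin{cases}2+2\theta^2,&p<n,\\[2pt] \dfrac{10+8a+4a^2-6\theta^2}{(1+a)^2},&p>n.\end{cases}$$

**Theorem 4.1.** *Assume A1–A3. Consider a sequence of coefficient vectors along which $\theta\to\theta_0\in[0,1)$ and $a_n\to a\in[0,\infty)$. For $T=\widehat{\mathrm{ErrR}}_{\rm loocv}$ and $T=\widehat{\mathrm{ErrR}}$,*
$$\sqrt k\,(T-R)/\bar R\ \xrightarrow{\ d\ }\ \mathcal N\big(0,e_{\rm cv}(\theta_0,a)\big).$$
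*The same holds for $\widetilde{\mathrm{ErrR}}$ if $p<n$, and for $\widehat{\mathrm{ErrR}}_+$ if $\theta_0>0$. In each case, $\liminf\mathcal L(T,\beta)\ge e_{\rm cv}(\theta_0,a)$.*

Thus the correction has no first-order effect when the omitted signal is bounded away from zero. This is compatible with the simulations of Luan et al. (2021), in which $n=50$ and very little signal is omitted near $p=n$.

To compare the constants, we introduce
$$Q_{\theta,a}(\varphi)=\int\Big\{\varphi(x)^2(1+ax)^2-\frac{2\theta^2\varphi(x)}x+\frac{\theta^2}{x^2}\Big\}\nu(dx). \tag{4.1}$$

**Proposition 4.1.** *For $0<\theta<1$ and $0\le a<\infty$, we have $e(\theta,a)<e_{\rm cv}(\theta,a)$. As $a\to\infty$, their ratio tends to one.*

*Proof.* For $p<n$, the inequality follows from $I_0,I_2>0$ and $0\le I_1\le1$. For $p>n$ and $a=0$, it is immediate.

For $p>n$ and $a>0$, let
$$\varphi_\ast(x)=(1+ax)^{-2}\Big(\frac{1-\theta^2I_1}{I_0}+\frac{\theta^2}x\Big).$$
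Then $e$ and $e_{\rm cv}$ equal $2(Q_{\theta,a}(\varphi)+a^2)/(1+a)^2$ at $\varphi=\varphi_\ast$ and $\varphi=x^{-2}$ respectively. Both functions have $\nu$-integral one, and $\varphi_\ast(1+ax)^2-\theta^2/x$ is constant. Hence
$$Q_{\theta,a}(x^{-2})-Q_{\theta,a}(\varphi_\ast)=\int(x^{-2}-\varphi_\ast)^2(1+ax)^2d\nu>0 .$$
As $a\to\infty$, all $I_j\to0$ and $a^2I_0\to1$. So $e$ and $e_{\rm cv}$ both tend to $2+2\theta^2$ for $p<n$, and to $4$ for $p>n$. ∎

### 4.2 Bounded Signal

Taking $c=1/2$ and $h=0$ in (3.3) gives, on $\mathcal E$,
$$T_\ast=\hat s^2(1+V)+\iota\frac kp\hat\alpha^2+\frac12\Big(\|\hat\beta\|^2-\hat s^2V-\frac Np\hat\alpha^2\Big),\qquad V=\frac{2\,\mathrm{df}_R-N}n .$$
To leading order, $T_\ast$ is the average of $\hat s^2V$ and $\|\hat\beta\|^2$. It has no tuning parameter and does not use $\sigma^2$.

**Theorem 4.2.** *Assume A1–A3 and $d>p$. Fix $b>0$ and let $\mathcal B=\{\beta:\|\beta\|^2\le b\sigma^2\}$.*

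*(i) $\mathcal L(T_\ast,\beta)\to1/2$ uniformly over $\mathcal B$.*

*(ii) If $d/n\to\infty$ and $b>1+\sqrt2$, then $\inf_T\sup_{\mathcal B}\mathcal L(T,\beta)\to1/2$.*

*(iii) For LOOCV and $\widehat{\mathrm{ErrR}}_+$, $\liminf\sup_{\mathcal B}\mathcal L(T,\beta)$ is at least $2+2b^2/(1+b)^2$ if $p<n$, and at least $10$ if $p>n$.*

*Proof.* Appendix A.4 shows that $\mathcal L(T_{c,0},\beta)\to2(c^2-2c\theta_0^2+\theta_0^2)$ along every sequence in $\mathcal B$ with $\theta\to\theta_0$. For $c=1/2$ this equals $1/2$ whatever $\theta_0$ is, and (i) follows by passing to subsequences.

For (ii), use (i) and Theorem 3.1 with $\alpha_n=0$ and $\tau_0^2=(1+\sqrt2)\sigma^2$. Then $\theta_0^2=1/2$ and $e(\theta_0,0)=1/2$, and $\Theta_n(\epsilon)\subset\mathcal B$ for small $\epsilon$.

For (iii), apply Theorem 4.1 with $\alpha=0$. Take $\tau^2=b\sigma^2$ if $p<n$, and take $\tau^2>0$ arbitrarily small if $p>n$. ∎

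For $b>1+\sqrt2$, the bounds in (iii) are at least 6 and 20 times the minimax value. The first factor increases to 8 as $b\to\infty$.

### 4.3 Unrestricted Signal

Without a bound on the signal, the $C_p$-type estimator cannot be improved in the minimax sense.

**Theorem 4.3.** *Assume A1–A3, $p<n$ and $d/n\to\infty$. Then*
$$\lim_n\ \inf_T\sup_{\beta\in\mathbb R^d}\mathcal L(T,\beta)=\lim_n\ \sup_{\beta\in\mathbb R^d}\mathcal L(\widetilde{\mathrm{ErrR}},\beta)=4 .$$

*Proof.* By (2.1),
$$\widetilde{\mathrm{ErrR}}-R=(1+V)(y^\top\Delta y/k-s^2)-(r^\top Br-\tau^2V).$$
Given $X_{\mathcal S}$, the two terms are centered and independent, and $y^\top\Delta y\sim s^2\chi^2_k$. Therefore
$$\mathcal L(\widetilde{\mathrm{ErrR}},\beta)=\frac{2\,\mathrm E(1+V)^2+2k\theta^2\,\mathrm E\,\mathrm{tr}B^2}{(1+\mathrm EV)^2}=2+2\theta^2+o(1)$$
uniformly in $\beta$, by Lemma A.1. The lower bound follows from Theorem 3.1 on letting $a\to\infty$ and $\theta_0\to1$. ∎

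## 5 Conclusion and Discussion

In the Gaussian linear model with many omitted variables, the distance $k$ to the threshold acts as the sample size for estimating $\mathrm{ErrR}_X$. Knowing $\mathrm{df}_R$ and $\sigma^2$ does not change this order in the worst case. The constant can be improved substantially for a bounded signal, because the directions with small nonzero singular values then carry information about both $s^2$ and the fluctuation of the target. For $p<n$, estimators built from residuals discard these directions.

Three questions remain open. When $d/n$ is bounded, the omitted columns are informative, and we have obtained only the order of the minimax risk. Our lower bounds apply to any class of mean functions containing the stated linear ones, but our upper bounds are proved only for linear means. Finally, the locally optimal $(c,h)$ depends on the center of the neighborhood. We expect estimated values to work equally well but have not proved this.

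## Appendix A: Proofs

Throughout, $C$ denotes constants that do not depend on $n$, and $n$ is large. Assumptions A1–A3 hold except in the proof of Proposition 3.1(ii).

### A.1 The Small Eigenvalues

The nonzero $\lambda_j$ are the eigenvalues of an $N\times N$ Wishart matrix with $N+k$ degrees of freedom. We use the moments (von Rosen, 1988)
$$\mathrm EV=\frac N{k-1},\qquad \mathrm E\,\mathrm{tr}B^2=\frac{N(N+k-1)}{k(k-1)(k-3)}. \tag{A.1}$$

**Lemma A.1.**

*(a) $\mathrm P(x_N<1/30)\le2^{-k}$. Moreover, $1/x_N$ and $kV/n=k^{-1}\sum_{j\le N}x_j^{-1}$ have bounded moments of each fixed order.*

*(b) If $f$ is smooth and $x^2f'(x)^2\le C(x^{-1}+x^{-4})$, then $\mathrm{Var}\big(k^{-1}\sum_{j\le N}f(x_j)\big)=O(k^{-2})$. In particular, $V$ and $\mathrm{tr}B^2$ have relative variance $O(k^{-2})$.*

*(c) If $xf(x)$ is continuous on $[1/30,\infty]$, then $k^{-1}\sum_{j\le N}f(x_j)\to\int f\,d\nu$ in probability. The convergence is uniform when $xf(x)$ ranges over a compact subset of $C[1/30,\infty]$.*

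*Proof.* (a) The bound of Chen and Dongarra (2005) gives
$$\mathrm P\Big(\lambda_N^{-1/2}\ge \frac{\mathrm e\sqrt{N+k}}{k+1}\,u\Big)\le u^{-(k+1)},\qquad u\ge1 .$$
This proves the claims about $x_N$, since $4\mathrm e^2<30$. Also, $V$ is a sum of $N$ variables distributed as $1/\chi^2_{k+1}$, so Minkowski's inequality bounds its moments.

(b) On $x_1>\dots>x_N>0$, the density is proportional to
$$\prod_jx_j^{(k-1)/2}\exp\Big(-\frac{k^2x_j}{2n}\Big)\prod_{i<j}(x_i-x_j).$$
The Hessian of its negative logarithm dominates $\mathrm{diag}\{(k-1)/(2x_j^2)\}$. The Brascamp–Lieb (1976) inequality bounds the variance of a function by the expected quadratic form of its gradient in the inverse Hessian. The variance in question is therefore at most
$$\frac2{(k-1)k^2}\,\mathrm E\sum_{j\le N}x_j^2f'(x_j)^2 ,$$
which is $O(k^{-2})$ by (a).

(c) Let $g_n(z)=k^{-1}\sum_{j\le N}(x_j+z)^{-1}$. For $z>0$, integrate by parts against the vector field with components $x_j/(x_j+z)$. The density vanishes on the boundary, and we obtain
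$$\mathrm E\Big[zg_n(z)^2+\Big(\frac{k-1}k+\frac{zk}n\Big)g_n(z)+\frac z{k^2}\sum_{j\le N}(x_j+z)^{-2}\Big]=\frac Nn .$$
The last term in the bracket is at most $g_n(z)/k$. By (a) and (b), every limit point $g\ge0$ of $\mathrm Eg_n(z)$ solves $zg^2+g=1$. Thus $g_n(z)$ converges in probability to the transform in (3.1). By (A.1), the same is true at $z=0$.

Now put $\xi=1/x$. The functions $(1+z\xi)^{-1}$, $z\ge0$, span a dense subspace of $C[0,30]$. Hence the measures $k^{-1}\sum_{j\le N}\xi_j\delta_{\xi_j}$ converge weakly in probability to the image of $x^{-1}\nu(dx)$. This is the claim. ∎

### A.2 A Canonical Form

By orthogonal invariance, we may take the left and right singular bases $U$ and $O$ of $X_{\mathcal S}$ to be Haar distributed, independent of each other and of $\lambda=(\lambda_j)$. For fixed $\beta$, the vector $r\sim\mathcal N(0,\tau^2I_n)$ is independent of $X_{\mathcal S}$.

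Consequently, $\rho=U^\top r$ and $\tilde\varepsilon=U^\top\varepsilon$ have independent normal coordinates with variances $\tau^2$ and $\sigma^2$. Also, $O^\top\beta_{\mathcal S}=\alpha\zeta/\|\zeta\|$ for some $\zeta\sim\mathcal N(0,I_p)$. The variables $U,\lambda,\rho,\tilde\varepsilon,\zeta$ are independent, and
$$w_j=\sqrt{\lambda_j}\,\frac{\alpha\zeta_j}{\|\zeta\|}+\rho_j+\tilde\varepsilon_j,\qquad R=s^2(1+V)+\sum_{j\le N}\frac{\rho_j^2-\tau^2}{\lambda_j}+\sum_{n<j\le p}\frac{\alpha^2\zeta_j^2}{\|\zeta\|^2}.$$
The first term of $w_j$ is zero for $j>N$. Put $v_j=\mathrm E(w_j^2\mid\lambda)=s^2+\alpha^2z_j=s^2(1+a_nx_j)$.

Let $w_j^\circ$ be $w_j$ with $\|\zeta\|$ replaced by $\sqrt p$. Given $\lambda$, these are independent $\mathcal N(0,v_j)$ variables. The difference $\sqrt p/\|\zeta\|-1$ is $O(n^{-1/2})$ in each $L^q$. Hölder's inequality therefore gives, for weights $\varphi_j$ depending on $\lambda$,
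$$\Big\|\sum_j\varphi_j(w_j^2-w_j^{\circ2})\Big\|_{L^2\mid\lambda}\le Cn^{-1/2}\sum_j|\varphi_j|v_j. \tag{A.2}$$

Suppose that $s^2$, $a_n$ and $\sum_j|\varphi_j|v_j$ are bounded, and define
$$Z(\varphi)=\sum_{j\le n}\varphi_j(w_j^2-v_j)-\frac kn\{R-\mathrm E(R\mid\lambda)\}.$$
Replacing $\|\zeta\|$ by $\sqrt p$ throughout changes $Z(\varphi)$ by $O(n^{-1/2})=o(k^{-1/2})$ in conditional $L^2$. The result $Z^\circ(\varphi)$ is a sum of conditionally independent centered terms. Since $\mathrm{Cov}(w_j^{\circ2},\rho_j^2\mid\lambda)=2\tau^4$,
$$\mathrm{Var}(Z^\circ\mid\lambda)=2s^4\Big[\sum_{j\le n}\varphi_j^2(1+a_nx_j)^2-2\theta^2\sum_{j\le N}\frac{\varphi_j}{kx_j}+\theta^2\sum_{j\le N}\frac1{k^2x_j^2}+\frac{\iota a_n^2}k\Big]. \tag{A.3}$$

Let $\mathcal E$ be the event that
$$x_N\ge\tfrac1{30},\qquad \Big|\frac{kV}n-1\Big|\le\tfrac12,\qquad z_1\le5,\qquad \sum_{j\le n}(z_j-\bar z)^2\ge\frac n2,$$
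and, if $h>0$, that $\sum_{j\le n}\gamma_j\ge kI_0(h)/2$. Then $\mathrm P(\mathcal E^c)=O(k^{-2})$. For the first, second and last conditions this follows from Lemma A.1 and Chebyshev's inequality. The third fails with exponentially small probability. For the fourth, $\sum z_j$ and $\sum z_j^2$ have means $n$ and $(2+o(1))n$ and bounded variances.

Finally, Lemma A.1(a) and the formula for $R$ give
$$\|R\|_{L^8}\le C\big(s^2n/k+\alpha^2k/n\big). \tag{A.4}$$

### A.3 Proof of Theorem 3.1: Lower Bound

*Step 1: reduction to a Bayes risk.* Let $\pi$ be a smooth density with finite Fisher information $I(\pi)$, supported in $[(1-\epsilon/2)\tau_0^2,(1+\epsilon/2)\tau_0^2]$. Draw $t\sim\pi$. Given $t$, draw independently
$$\beta_{\mathcal S}\sim\mathcal N\Big(0,\frac{\alpha_n^2}pI\Big),\qquad \beta_{\mathcal S^c}\sim\mathcal N\Big(0,\frac t{d-p}I\Big).$$
The prior probability outside $\Theta_n(\epsilon)$ is exponentially small in $n$. By (A.4), $\|R\|_{L^4}=O(n/k)$ under the joint law.

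Given $T$, let $T'$ be its projection onto $[0,n^2]$. Then $|T'-R|\le|T-R|+R^2/n^2$. Also, the event $\beta\notin\Theta_n(\epsilon)$ contributes an exponentially small amount to $\mathrm E(T'-R)^2$.

Let $R'$ be (2.1) with the term $\tau^2$ replaced by $t$. Then $\|R'-R\|_{L^2}=O((d-p)^{-1/2})$. It follows that
$$\sup_{\Theta_n(\epsilon)}\|T-R\|_{L^2}\ \ge\ \|T'-R'\|_{L^2(\text{joint law})}-o(nk^{-3/2}), \tag{A.5}$$
uniformly in $T$.

*Step 2: two orthogonal terms.* Condition on $X$. Put
$$W=\frac{X_{\mathcal S^c}X_{\mathcal S^c}^\top}{d-p},\qquad K=\frac{\alpha_n^2}pX_{\mathcal S}X_{\mathcal S}^\top+tW+\sigma^2I_n,\qquad H=WK^{-1}W .$$
Given $t$, we have $r\sim\mathcal N(0,tW)$ and $y\sim\mathcal N(0,K)$, and $P^\perp\beta_{\mathcal S}$ is independent of $(r,y)$. With $\psi(t,y)=\mathrm E(R'\mid t,y)$,
$$\mathrm E(T'-R')^2=\mathrm E\,\mathrm{Var}(R'\mid t,y)+\mathrm E(T'-\psi)^2 .$$
The posterior mean $m=tWK^{-1}y$ of $r$ has covariance $t^2H$, and $\psi-m^\top Bm$ does not depend on $y$. Hence
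$$\mathrm E\{\mathrm{Var}(R'\mid t,y)\mid t\}=2t^2\,\mathrm{tr}\{(BW)^2\}-2t^4\,\mathrm{tr}\{(BH)^2\}+2\iota k\alpha_n^4/p^2. \tag{A.6}$$

For the second term, let $f_t$ be the density of $y$ and let $\ell=\partial_t\log\{\pi(t)f_t(y)\}$. Integration by parts in $t$ gives $\mathrm E\{(T'-\psi)\ell\}=\mathrm E\,\partial_t\psi$. By the Cauchy–Schwarz inequality,
$$\mathrm E(T'-\psi)^2\ge\frac{\big(\int D(t)\pi(t)\,dt\big)^2}{I(\pi)+\int F(t)\pi(t)\,dt}, \tag{A.7}$$
where $F(t)=\frac12\mathrm{tr}\{(K^{-1}W)^2\}$ is the Fisher information and $D(t)=\mathrm E(\partial_t\psi\mid t)$.

We have $D(t)=\partial_t\mathrm E(R'\mid t)-\mathrm{Cov}(\psi,\partial_t\log f_t\mid t)$. Up to a term free of $y$, the score is $\frac12y^\top K^{-1}WK^{-1}y$. The covariance formula for Gaussian quadratic forms gives
$$D(t)=1+\mathrm{tr}(BW)-t^2\,\mathrm{tr}(BWK^{-1}WK^{-1}W).$$

*Step 3: limits.* Since $d/n\to\infty$, we have $\|W-I\|\to0$ in probability. Let $K_0$ be $K$ with $W$ replaced by $I$. Both matrices dominate $\sigma^2I$, so $K^{-1}$ and $H$ differ from $K_0^{-1}$ by $o_P(1)$ in operator norm. Also, $K\succeq(1-o_P(1))K_0$. Uniformly in $t$, therefore,
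$$\begin{aligned}
\mathrm{tr}\{(BW)^2\}&=(1+o_P(1))\,\mathrm{tr}B^2, & \mathrm{tr}\{(BH)^2\}&=\mathrm{tr}(B^2K_0^{-2})+o_P(\mathrm{tr}B^2),\\
D(t)&=V-t^2\,\mathrm{tr}(BK_0^{-2})+o_P(V), & F(t)&\le(\tfrac12+o_P(1))\,\mathrm{tr}K_0^{-2}.
\end{aligned}$$

Write $s_t^2=\sigma^2+t$, $\theta_t=t/s_t^2$ and $a_t=a(\sigma^2+\tau_0^2)/s_t^2$. The eigenvalues of $K_0$ are $s_t^2\{1+(a_t+o(1))x_j\}$. By Lemma A.1(c), $k^3/n^2$ times (A.6) converges in probability to
$$2s_t^4\{\theta_t^2-\theta_t^4I_2(a_t)+\iota a_t^2\}.$$
If $a=0$, discard (A.7). If $a>0$, the same lemma gives
$$\frac knD(t)\to1-\theta_t^2I_1(a_t),\qquad \frac{F(t)}k\le\frac{1-\iota+I_0(a_t)}{2s_t^4}+o_P(1).$$
Here $1-\iota$ accounts for the $k$ zero eigenvalues when $p<n$. All limits are uniform in $t$, and $I(\pi)=o(k)$.

The bounds (A.6) and (A.7) are nonnegative and do not depend on $T$, so Fatou's lemma removes the conditioning on $X$. Insert the result in (A.5), normalize by (2.2), and let $\epsilon\downarrow0$. This gives the lower bound $e(\theta_0,a)$. ∎

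### A.4 Proof of Theorem 3.1: Upper Bound

Fix $c$ and $h$. Take a sequence with $\theta\to\theta_0\in[0,1)$ and $a_n\to a<\infty$. If $h=0$, assume also that $\alpha$ is bounded. By (A.4) and Hölder's inequality,
$$k\,\mathrm E(R^2;\mathcal E^c)/\bar R^2=O(k\cdot k^{-3/2})\to0 .$$
We may therefore work on $\mathcal E$.

The weights defining $\hat\alpha^2$ are $O(1/n)$, and $\hat\alpha^2$ is conditionally unbiased. By (A.2),
$$\|\hat\alpha^2-\alpha^2\|_{L^2\mid\lambda}\le C(\alpha^2+s^2)n^{-1/2}. \tag{A.8}$$
Put $\Gamma=\sum_{j\le n}\gamma_j$. Substitution in (3.3) gives the identity
$$\frac kn(T_{c,h}-R)=Z(\varphi)+q_n(\hat\alpha^2-\alpha^2),$$
where
$$\varphi_j=\gamma_j\Big(\frac{\kappa_n}\Gamma+\frac{c\,\mathbf 1_{\{j\le N\}}}{kx_j}\Big),\qquad \kappa_n=\frac kn(1+V)-\frac ck\sum_{j\le N}\frac{\gamma_j}{x_j},$$
$$q_n=\frac k{np}\Big(\iota k-c\sum_{j\le N}\gamma_j\Big)-\frac{\kappa_n}\Gamma\sum_{j\le n}\gamma_jz_j .$$

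*The case $h>0$.* For $j\le N$, both $\gamma_j$ and $\gamma_jx_j$ are at most $C/x_j$. On $\mathcal E$ this gives $q_n=O(k^2/n^2)$, $|\varphi_j|\le C\gamma_j/k$ and $\sum_j|\varphi_j|v_j\le C$. Since $\alpha^2=O(n^2/k^2)$, (A.8) shows that the term with $q_n$ is $O(n^{-1/2})$.

Moreover, $k$ times (A.3) is bounded on $\mathcal E$. Lemma A.1(c) and bounded convergence yield
$$\mathcal L(T_{c,h},\beta)\to\frac2{(1+\iota a)^2}\Big[(1-\iota)\frac{\kappa^2}{J^2}+Q_{\theta_0,a}(\varphi)+\iota a^2\Big], \tag{A.9}$$
where
$$\kappa=1-cI_1(h),\qquad J=1-\iota+I_0(h),\qquad \varphi(x)=(1+hx)^{-2}\Big(\frac\kappa J+\frac cx\Big).$$

The limit (A.9) is continuous in $(\theta_0,a)$. By a subsequence argument, it therefore equals $\lim_{\epsilon\downarrow0}\limsup_n\sup_{\Theta_n(\epsilon)}\mathcal L(T_{c,h},\beta)$ when evaluated at the center of the neighborhood.

Take $c=\theta_0^2$. If $a>0$, take $h=a$. Then
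$$Q_{\theta_0,a}(\varphi)=\frac{\kappa^2I_0}{J^2}+\theta_0^2-\theta_0^4I_2,$$
and (A.9) equals $e(\theta_0,a)$.

If $a=0$, let $h\downarrow0$. Then $J\to\infty$, $\int\varphi^2d\nu\to c^2$ and $\int x^{-1}\varphi\,d\nu\to c$. Thus (A.9) tends to $2\theta_0^2(1-\theta_0^2)$. This completes the proof of Theorem 3.1.

*The case $h=0$, used in Theorem 4.2.* Now $\Gamma=n$, and $q_n$ and all $v_j$ are bounded on $\mathcal E$. The term with $q_n$ and the part $\kappa_n/n$ of the weights each contribute $O(n^{-1/2})$ in conditional $L^2$.

The remaining weights are $c/(kx_j)$ for $j\le N$. Since $k^{-1}\sum_{j\le N}(v_j-s^2)x_j^{-2}=O(k^2/n^2)$, we may replace $a_n$ by zero in (A.3). Using $\int x^{-2}d\nu=1$, we obtain
$$\mathcal L(T_{c,0},\beta)\to2(c^2-2c\theta_0^2+\theta_0^2).\qquad∎$$

### A.5 Proof of Theorem 4.1

*Step 1: reduction to generalized cross validation.* Let $\mathrm{GCV}=n\|\Delta y\|^2/(\mathrm{tr}\Delta)^2$. Condition on $(\lambda,w)$, so that only the Haar matrix $U$ is random. By Lemma A.1, with probability tending to one,
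$$\|\Delta\|\le\frac Ck\,\mathrm{tr}\Delta,\qquad \|\Delta^2\|\le\frac Ck\,\mathrm{tr}\Delta^2 .$$
Put $\eta_i=n\Delta_{ii}/\mathrm{tr}\Delta-1$, and define $\eta_i'$ in the same way from $\Delta^2$. Both families sum to zero.

The variable $1+\eta_i$ is distributed as a weighted sum of $\chi_1^2$ variables divided by $\chi_n^2/n$. The weights sum to one and are at most $C/k$. The Laplace transform of the weighted sum at $u$ is thus at most $(1+2Cu/k)^{-k/(2C)}$. Hence $\mathrm E\eta_i^4=O(k^{-2})$, and $1+\eta_i$ has bounded positive and negative moments of each fixed order. The same holds for $\eta_i'$. We use the expansion
$$(1+\eta)^{-2}=1-2\eta+\frac{\eta^2(3+2\eta)}{(1+\eta)^2}. \tag{A.10}$$

The vector $u=\Delta y/\|\Delta y\|$ is uniform on the sphere, and
$$\widehat{\mathrm{ErrR}}_{\rm loocv}=\mathrm{GCV}\cdot\sum_iu_i^2(1+\eta_i)^{-2}.$$
By Hölder's inequality, the last term of (A.10) contributes $O_P(1/k)$ to this sum.

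For the linear term, let $D_u=\mathrm{diag}(u_i^2)$ and $\Delta_\perp=(I-uu^\top)\Delta(I-uu^\top)$. Then
$$|\mathrm{tr}\{D_u(\Delta-\Delta_\perp)\}|\le3\|\Delta\|\,\|D_uu\|=O_P(\|\Delta\|/n).$$
Given $u$, the matrix $\Delta_\perp$ has a fixed spectrum and Haar eigenvectors in $u^\perp$. By the second-moment formula for Haar conjugation, $\mathrm{tr}(D_u\Delta_\perp)$ has conditional mean
$$\frac{(1-\sum_iu_i^4)\,\mathrm{tr}\Delta_\perp}{n-1}$$
and conditional variance at most $C\|\Delta\|_F^2\|D_u\|_F^2/n^2$. Since $\|D_u\|_F^2=\sum_iu_i^4=O_P(1/n)$,
$$\sum_iu_i^2\eta_i=\frac{n\,\mathrm{tr}(D_u\Delta)}{\mathrm{tr}\Delta}-1=O_P\big(k^{-1}+(nk)^{-1/2}\big).$$
Thus $\widehat{\mathrm{ErrR}}_{\rm loocv}=\mathrm{GCV}\,(1+O_P(1/k))$.

*Step 2: the corrections.* By (A.10) and $\sum\eta_i=\sum\eta_i'=0$,
$$\frac1n\sum_i\frac{(\Delta^2)_{ii}}{\Delta_{ii}^2}=\frac{n\,\mathrm{tr}\Delta^2}{(\mathrm{tr}\Delta)^2}\{1+O_P(1/k)\}.$$
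By (A.1) and Lemma A.1(b), on either side of the threshold,
$$\frac{n\,\mathrm{tr}\Delta^2}{(\mathrm{tr}\Delta)^2}=(1+V)\{1+O_P(1/k)\}. \tag{A.11}$$
Hence $\widehat{\mathrm{ErrR}}$ differs from LOOCV by $O_P(\bar R/k)$. For $p<n$, (A.11) also gives $\widetilde{\mathrm{ErrR}}=\mathrm{GCV}\,(1+O_P(1/k))$.

*Step 3: the limit law.* For $p<n$, we have $\mathrm E(\mathrm{GCV}\mid\lambda)=ns^2/k$. For $p>n$,
$$\mathrm E(\mathrm{GCV}\mid\lambda)=s^2\,\frac{n\,\mathrm{tr}B^2}{V^2}+\frac{n\alpha^2}{pV}.$$
In both cases this is $\mathrm E(R\mid\lambda)\{1+O_P(1/k)\}$, by (A.11) and Lemma A.1(b). Therefore
$$\frac kn(\mathrm{GCV}-R)=Z(\varphi)+O_P(1/k),$$
with $\varphi_j=k^{-1}\mathbf 1_{\{j>p\}}$ for $p<n$ and $\varphi_j=(n/(kV))^2/(kx_j^2)$ for $p>n$.

By Lemma A.1(c), $k/(2s^4)$ times (A.3) tends to $1+\theta_0^2$ for $p<n$. For $p>n$ it tends to
$$Q_{\theta_0,a}(x^{-2})+a^2=5+4a+2a^2-3\theta_0^2 .$$
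On $\mathcal E$, each summand of $Z^\circ$ is a centered Gaussian quadratic form with standard deviation $O(1/k)$. Lyapunov's theorem and (2.2) give the stated normal limit.

The second entry of the maximum in (2.3) is $(\sigma^2+o_P(1))\,n/k$. If $\theta_0>0$, then $\widehat{\mathrm{ErrR}}_+=\widehat{\mathrm{ErrR}}$ with probability tending to one. The bound on $\liminf\mathcal L$ follows from Fatou's lemma. ∎

### A.6 Proof of Proposition 3.1

Use the prior of Appendix A.3 with $\alpha_n=0$ and the fixed value $t=b\sigma^2/2$. Its mass outside $\mathcal B$ is exponentially small. Since $\liminf(d-p)/n>1$, the smallest eigenvalue of $W$ is bounded away from zero with probability tending to one. On that event, $r$ given $(X,y)$ is Gaussian with covariance
$$\big(t^{-1}W^{-1}+\sigma^{-2}I\big)^{-1}\succeq c_0I$$
for a constant $c_0>0$.

(i) On the same event, $\mathrm{Var}(r^\top Br\mid X,y)\ge2c_0^2\,\mathrm{tr}B^2$. Also, $\mathrm{tr}B^2=(1+o_P(1))\,n^2/k^3$. The claim follows from (A.5), whose proof did not use $d/n\to\infty$.

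(ii) Let $u$ be a leading eigenvector of $B$. Condition on $X$, $y$ and the component of $r$ orthogonal to $u$. Then $u^\top r$ is normal with variance at least $c_0$, and
$$R-\tau^2=\|B\|(u^\top r)^2+\text{constant}.$$
The square of such a normal variable falls in any given interval of length $l$ with probability at most $C\sqrt l$. Since $\tau^2=O_P(1)$, for every $T$ and $\delta'>0$,
$$\mathrm P(|T-R|\le\delta'n)\le\mathrm E\min\Big\{1,C\sqrt{\delta'n/\|B\|}\Big\}+o(1).$$

Szarek (1991) proved that the $j$th smallest singular value of an $m\times m$ standard Gaussian matrix is at most $Cj/\sqrt m$ with probability at least $1-C\exp(-j^2/C)$, for $j\le m/2$. By interlacing, $n/\|B\|=n\lambda_N=O_P(1)$ for fixed $k$. Finally, $R=O_P(n)$ by the exact formula in (2.2).

It follows that the prior average of $\mathrm P(|T/R-1|\le\delta)$ tends to zero, uniformly in $T$, as $n\to\infty$ and then $\delta\downarrow0$. The infimum over $\mathcal B$ is at most this average plus $o(1)$. ∎
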